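# A Note on the Unsolvability of Plotkin's Generalization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971b) asks for a best set of clauses which subsumes some given ground observations and is consistent with them. His unsolvability theorem says that, when function symbols are allowed, no algorithm always finds one.

We prove this by counting. If an observation is repeated with new constants more times than a hypothesis has clauses, then the hypothesis must subsume its general form. This reduces first-order consistency directly to Plotkin's problem.

The proof respects all three of his restrictions on the data. It applies to every ordering of hypotheses which strictly prefers fewer clauses, and so to every ordering in his theorem.

## INTRODUCTION

The subject of this note is theorem 3 of Plotkin (1971b). Plotkin traces the unsolvability to the test of consistency between hypothesis and data. It is not enough, however, to observe that consistency is undecidable. An algorithm chooses its own hypotheses, and might avoid the difficult ones. One needs data which force a given set of clauses upon it.

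We get such data by repetition, and then only count the clauses in the algorithm's answer. We never have to determine what a best hypothesis looks like. Thus the proof needs no least generalizations, no reduced clauses, no calculation of explanatory power and no characterization of the solutions (Plotkin's theorem 2). The given clauses need not have any special form, beyond not being tautologies. The only theorem used is the undecidability of first-order logic.

Plotkin's paper defers the proof to his thesis (1971a), and we know of no other proof. We have not been able to consult the thesis for this note, so we cannot give a line-by-line comparison or exclude further overlap with it.

The ingredients have earlier sources. Lemma 1 is known: as we recall, the thesis already recovers a clause from two ground instances, and the step of turning new constants back into variables appears in Nienhuys-Cheng and de Wolf (1996, proof of lemma 2). Our extra argument place is the situation place of McCarthy and Hayes (1969), which Plotkin also uses. Making copies to separate two possible optimal values is familiar from Garey and Johnson (1979). What we offer is the reduction obtained by combining these devices.

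The first part below states the problem. The second gives the proof, a corollary and an example.

## PHILOSOPHY: THE PROBLEM OF A BEST EXPLANATION

### Data and their explanations

We work in first-order logic with function symbols and without equality. A *clause* is a finite set of literals, read as their universally closed disjunction. The complement of a literal $L$ is $\bar L$. We write $C\leqslant D$, and say that $C$ *subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. In that case $C$ implies $D$.

The *data* consist of finitely many ground literals $f_i$ (the facts), a conjunction $e_i$ of ground literals for each fact (its evidence), and a further conjunction $Th$ of ground literals. The conjunctions may be empty. Two conditions are imposed:

D1 $Th\wedge\bigwedge_i(e_i\wedge f_i)$ is consistent.

D2 No $f_i$ occurs in $e_i$ or in $Th$.

Call a finite set $H$ of clauses an *explanation* if:

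X1 Each implication $Th\wedge e_i\rightarrow f_i$, written as a clause, is subsumed by a member of $H$.

X2 $H\wedge Th\wedge\bigwedge_i(e_i\wedge f_i)$ is consistent.

### Preference between explanations

Given a quasi-ordering $\prec$, a *solution* is a minimal explanation. That is, it is an explanation $H$ such that every explanation $H'$ with $H'\prec H$ also has $H\prec H'$. Finding a solution is Plotkin's problem $J$.

His ordering looks first at the number $|H|$ of clauses. It breaks ties by explanatory power, and then by generality. His theorem also allows the last criterion to be replaced by any other for which solutions always exist; these orderings are his lexicographic extensions of $\prec_{cp}$. All of them have the following property, which is the only one we use.

O If $|H_1|<|H_2|$, then $H_1\prec H_2$ and not $H_2\prec H_1$.

Under O, a solution has the least number of clauses of any explanation.

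## MATHEMATICS: REPETITION AND UNSOLVABILITY

### Recovering a clause from two instances

*Lemma* 1

Let each of $\sigma$ and $\tau$ replace the variables of a clause $G$ by distinct constants not in $G$, no constant being used by both. If $C\leqslant G\sigma$ and $C\leqslant G\tau$, then $C\leqslant G$.

*Proof.* Every constant of $C$ occurs in $G\tau$, so $C$ contains no constant introduced by $\sigma$. Choose $\theta$ with $C\theta\subseteq G\sigma$, and on both sides change each such constant back to the variable it replaced. The right side becomes $G$. On the left only the terms substituted by $\theta$ are affected, so the result is still an instance of $C$. ∎

### The data belonging to a set of clauses

Let $S=\{D_1,\ldots,D_m\}$ be a set of clauses, none containing a complementary pair of literals, and let $N\geqslant1$.

Take a new variable $z$, a new constant $o$ and a new unary predicate symbol $P$. Give each predicate symbol of $S$ one more argument place, at the end. For an atom or clause $X$, let $X[t]$ be the result of filling this place with $t$ throughout. Put

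$$G_j=D_j[z]\cup\{P(z)\},\qquad H^*=\{G_1,\ldots,G_m,\{\neg P(o)\}\}.$$

One may read $G_j$ as saying that $D_j$ holds in every situation $z$ which $P$ does not mark as an exception. The data will list $N$ exceptions to each $D_j$, and will say that $o$ is not an exception.

For $1\leqslant j\leqslant m$ and $1\leqslant k\leqslant N$, let $\sigma_{jk}$ replace the variables of $G_j$ by distinct new constants, using disjoint sets of constants for different pairs $(j,k)$. Write $c_{jk}=z\sigma_{jk}$. Let $Th$ be empty, and take the facts and evidence from table 1.

Table 1

| $f$ | $e$ | the clause $e\rightarrow f$ |
|---|---|---|
| $f_{jk}=P(c_{jk})$ | $e_{jk}=\bigwedge\{\bar L : L\in D_j[z]\sigma_{jk}\}$ | $G_j\sigma_{jk}$ |
| $f_0=\neg P(o)$ | $e_0$ is empty | $\{\neg P(o)\}$ |

Since $P$ does not occur in the evidence, D2 holds.

Let $K$ be the set of all literals in the facts and evidence. Literals belonging to different observations have different last arguments. Within one observation, a complementary pair would have to lie in $e_{jk}$, and undoing $\sigma_{jk}$ would then give such a pair in $D_j$. So $K$ has no complementary pair, and D1 holds.

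*Lemma* 2

(a) If $S$ is consistent, then $H^*$ is an explanation of these data.

(b) If some explanation has fewer than $N$ clauses, then $S$ is consistent.

*Proof.* (a) Condition X1 can be read off table 1. For X2, take a model $M$ of $S$, and interpret the new constants in it arbitrarily. Define a Herbrand interpretation as follows, where $t$ is any ground term and $A$ is any ground atom with a predicate symbol of $S$:

- $P(t)$ is true iff $t$ is not the term $o$;
- $A[o]$ is true iff $A$ is true in $M$;
- for $t$ other than $o$, $A[t]$ is true iff it belongs to $K$.

The first rule makes the facts true. The third makes the evidence true, because $K$ has no complementary pair.

Consider a ground instance of $G_j$ in which $z$ becomes $t$. If $t$ is not $o$, the instance contains the true literal $P(t)$. If $t$ is $o$, it includes $D'[o]$ for some ground instance $D'$ of $D_j$, and this is true by the second rule. So we have a model of $H^*$ and the data.

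(b) Let $H$ be such an explanation, and take a model of $H$ and the data. Fix $j$. Since $|H|<N$, some one member of $H$ subsumes two of the clauses $G_j\sigma_{j1},\ldots,G_j\sigma_{jN}$. By lemma 1 it subsumes $G_j$, so $G_j$ holds in the model. As $P(o)$ is false there, $D_j[o]$ holds too.

This is so for every $j$. Fixing the extra argument of each predicate at the value of $o$ therefore gives a model of $S$. ∎

### The unsolvability theorem

We use the theorem of Church (1936) and Turing (1936) in its clausal form: *no algorithm decides whether a finite set of clauses, with function symbols and without equality, is consistent*. For the standard passage from sentences to clauses, see Chang and Lee (1973).

*Theorem* 1 (Plotkin)

Let $\prec$ satisfy O. No algorithm produces a solution for all data. This remains true when the data are restricted so that:

(1) $Th$ is empty;

(2) all the facts have the same predicate symbol $P$;

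(3) $P$ is absent from the evidence.

*Proof.* Suppose there were such an algorithm. Given a finite set of clauses, delete those containing a complementary pair, which does not affect consistency. Call the remainder $S$, and let $m=|S|$.

Form the data of table 1 with $N=m+2$. They satisfy (1)–(3), so the algorithm returns a solution $H$. If $S$ is consistent, then $|H|\leqslant|H^*|\leqslant m+1$, by lemma 2(a) and O. Conversely, if $|H|\leqslant m+1$, then $S$ is consistent, by lemma 2(b). Counting the clauses of $H$ thus decides consistency, which is impossible. ∎

### Approximate solutions and other measures of size

The proof is now complete. A larger choice of $N$ gives a little more.

Let $size$ be a computable function from finite sets of clauses to natural numbers, such that $size(H)\geqslant|H|$ whenever $H$ does not contain the empty clause. It might count clauses, occurrences of literals, or occurrences of symbols.

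*Corollary*

Let $g$ be a computable non-decreasing function on the natural numbers. No algorithm produces, for all data satisfying (1)–(3), an explanation of size at most $g(s)$, where $s$ is the least size of an explanation.

*Proof.* The set $H^*$ does not depend on $N$, so we may take $N=g(size(H^*))+1$. Let $H$ be the explanation produced. By X2 it does not contain the empty clause. If $S$ is consistent, lemma 2(a) gives

$$|H|\leqslant size(H)\leqslant g(size(H^*))<N.$$

If $S$ is inconsistent, lemma 2(b) gives $|H|\geqslant N$. Again we could decide consistency. ∎

### An example, with a remark on situations

Let $Q$ be a propositional letter, and let $S=\{\{Q\},\{\neg Q\}\}$ and $N=4$. Then

$$G_1=Q(z)\vee P(z),\qquad G_2=\neg Q(z)\vee P(z).$$

The data are shown in table 2, where $k$ runs from 1 to 4.

Table 2

| $f$ | $e$ |
|---|---|
| $P(c_{1k})$ | $\neg Q(c_{1k})$ |
| $P(c_{2k})$ | $Q(c_{2k})$ |
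| $\neg P(o)$ | empty |

An explanation with at most three clauses would imply both $G_1$ and $G_2$, and hence $P(o)$. So there is none, in agreement with the inconsistency of $S$.

This example also removes an apparent conflict. In our data each observation has its own situation constant, as in the subcase S2 which Plotkin (1971b) lists as solvable. For empty $Th$, the test printed there declares a set of least generalizations of observations consistent with the data iff none of its members subsumes any of the clauses $\neg(e_i\wedge f_i)$.

In the example, $H^*$ consists of such least generalizations, by lemma 1, and it passes the test. Indeed $G_1$ and $G_2$ contain $P$ positively, so they could subsume only $\{P(o)\}$, and their $Q$-literals prevent this. The literal $\neg P(o)$ occurs in none of the clauses tested. Yet $H^*$ is inconsistent. The test therefore needs an assumption beyond those printed, and is no obstacle to theorem 1.

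## CONCLUSIONS

The preference for fewer clauses is enough to make Plotkin's problem unsolvable, however ties are broken. Repeated observations force every short explanation to imply clauses of our choosing, and one negative fact makes those clauses apply in a particular situation. The same construction shows that no algorithm can keep within a computable bound of the least size.
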